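# A sharp threshold at π for identifying synthetic control models with Markov jump latents

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic control methods estimate the effect of an intervention from units that did not receive it. Zeitler, Vlontzos and Gilligan-Lee (2023) express the counterfactual mean through a time-invariant function of the donors, known as a bridge. The equation defining a bridge involves the latent causes, so it remains to ask whether observed data determine it. We answer this when the pre-intervention latent cause is a stationary Markov jump process with jump rate at most $q$ per period, and its post-intervention shift has finite $\chi^2$-divergence. If $q<\pi$ and a bridge exists, the counterfactual is identified without instruments or completeness. If $q\ge\pi$, there are models with a unique bounded bridge, satisfying their completeness condition, in which even an infinite history leaves almost the whole outcome range possible. Two pre-intervention periods always suffice exactly when $q<\pi/2$. As $q\uparrow\pi$, the worst-case number of periods is $\exp\{(1+o(1))\pi^3/\sqrt{\pi^2-q^2}\}$. All results concern population distributions.

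## 1 Introduction

Many interventions are applied once, to a single unit, and cannot be randomised. Synthetic control methods (Abadie et al., 2010) estimate their effect by predicting the untreated outcome of this target unit from untreated donor units.

Consider a retailer that records sales in several regions on one day each month, and then changes its prices in one region. Sales everywhere respond to an unobserved state of the market, which changes at random times. The retailer wants a function of donor sales whose mean matches that of target sales in every state of the market. Such a function is called a *bridge*. It stays valid when the distribution of the market state shifts.

Zeitler, Vlontzos and Gilligan-Lee (2023), henceforth ZVG, formalise this setting as a structural causal model with a latent Markov chain. They argue that completeness and invariant mechanisms give a unique bridge, common to all time points. For identification, the bridge must also be determined by the observed distribution. Regression on noisy donors does not generally recover it, and the model sets no donors aside as instruments. A natural remaining resource is the persistence of the latent chain.

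We determine how much persistence is needed when the latent cause is a stationary Markov jump process. Its state space, its jump mechanism and the outcome mechanisms are unrestricted and unknown. Only its jump rate is bounded, by $q$ per period. For latent shifts of finite $\chi^2$-divergence, our contributions are the following.

1. For $q<\pi$, finitely many lagged moments of the residual decide whether a function is a bridge. The counterfactual is identified whenever a bridge exists (Theorem 1).
2. For $q<\pi$, the same moments and a bound on the latent shift bound the bias of any synthetic control, even when some latent causes have no proxies (Theorem 2).
3. For $q\ge\pi$, identification fails with an infinite history, even under ZVG's completeness condition and with an invertible latent transition operator (Theorem 4).
4. We find when two pre-intervention periods suffice, and the exact leading exponent of the number needed as $q\uparrow\pi$ (Theorem 5).

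**Paper organisation.** Section 2 reviews earlier work. Section 3 contains the definitions, theorems and proofs, and Section 4 gives two closed-form examples. Two analytic lemmas are proved in the appendices.

## 2 Related work

**Identifiability of synthetic controls.** Ferman and Pinto (2021) show that donor noise biases fitted weights, and their working paper uses lagged donors as instruments in the linear model. Shi et al. (2021) identify non-linear bridges from a second set of proxies under completeness. Park and Tchetgen Tchetgen (2023) avoid the second set by treating donors as proxies for the untreated outcome itself. O'Riordan and Gilligan-Lee (2024) build on ZVG's theorem. Our positive result needs no second set of proxies and no rank or completeness condition.

**Invariant mechanisms and latent dynamics.** Hu and Shum (2012) and Deaner (2018) use other periods as proxies under completeness. Gassiat et al. (2016) and Alexandrovich et al. (2016) identify finite-state hidden Markov models with invertible transition matrices. Our example shows that invertibility does not suffice on a countable state space, even for the counterfactual mean.

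The constant $\pi$ is familiar from aliasing, where one recovers a generator from a sampled process (Phillips, 1973; Cuthbert, 1973). An infinite-history version of our identification result also follows from Carlson's theorem on entire functions that vanish at the integers. Aliasing does not give the converse: finite chains can be aliased, yet a long enough history identifies their bridges. Our main contributions are the converse and the window length. The construction uses a signed form of the Poissonised renewal sequences of Kingman (1972), and a theorem of Kaluza (1928).

**Sensitivity analysis.** ZVG bound the bias of a linear synthetic control by assuming that missing proxies have no larger weights or shifts than observed ones. Chernozhukov et al. (2022) bound omitted variable bias by Cauchy–Schwarz, with one sensitivity parameter for the outcome and one for the weights. We use the same inequality, and show that for $q<\pi$ the outcome factor is determined by observable quantities.

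## 3 Methods

### 3.1 Non-parametric identifiability from persistent latent causes

The intervention starts at time $t=1$. Write $u^t$ for the latent cause, $x^t$ for the donors and $y^t$ for the untreated target. We observe $(x^t,y^t)$ for $t\le0$. For $t\ge1$ we observe $x^t$ and the treated target.

**Definition 1 (Model of rate $q$).** A synthetic control model has rate $q>0$ if the following hold.

1. The chain $(u^t)_{t\le0}$ is stationary and Markov, with law $\mu$ and transition operator $A=e^{q(B-I)}$, where $B$ is a Markov kernel preserving $\mu$.
2. Given the latent path, the pairs $(x^t,y^t)$ are independent. The law of each depends only on $u^t$, through a kernel that does not depend on $t$. Also $\mathbb E(y^0)^2<\infty$.
3. The law $\nu$ of $u^1$ satisfies $\chi^2(\nu\|\mu)<\infty$.

The estimand is $\theta=\mathbb E\,y^1$.

Condition 1 says that an arbitrary mechanism $B$ updates the latent cause at the ticks of a Poisson clock of rate $q$. It covers every stationary Markov jump process whose total jump rates are at most $q$. A model of rate $q$ also has every larger rate, since $B$ may leave the state unchanged.

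As in O'Riordan and Gilligan-Lee (2024), invariance permits a shift in the law of the latent noise, so $\nu$ may differ from $\mu$.

**Definition 2 (Bridge and completeness).** A square-integrable function $h$ is a *bridge* if $\mathbb E(h(x^0)\mid u^0)=\mathbb E(y^0\mid u^0)$. The model is *complete in the sense of ZVG* if, for every $t$ and square-integrable $f$, $\mathbb E(f(x^t)\mid u^t)=0$ implies $f(x^t)=0$.

Conditions 2 and 3 give $\theta=\mathbb E\,h(x^1)$ for every bridge $h$.

**Definition 3 (Identifying window).** Let $T^*(q)$ be the least $T\ge1$ with the following property: any two models of rate $q$ that have bridges, and give the same joint law to all observations at times $t>-T$, have the same $\theta$. Put $T^*(q)=\infty$ if there is no such $T$.

For a square-integrable candidate $f$, define
$$R^t=y^t-f(x^t),\qquad \phi(u)=\mathbb E(R^0\mid u^0=u),$$
$$V(f)=\int\phi^2\,d\mu,\qquad \gamma_j(f)=\mathbb E(R^{-j}R^0).$$
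Thus $f$ is a bridge exactly when $V(f)=0$. The moments $\gamma_j$ are observable.

The analysis rests on the planar set
$$K_q=\{e^\lambda:|\lambda|\le q\}.$$
For $q<\pi$ it is a closed Jordan domain that misses $(-\infty,0]$. At $q=\pi$ its two ends meet and it encloses the origin. For $q<\pi$, let $G_q$ be the Green function of its complement with pole at infinity, extended by zero on $K_q$. Then $G_q(0)>0$.

**Theorem 1.** *Let $q<\pi$. There are an integer $n$, reals $c_1,\dots,c_n$ and $\rho<1$, depending only on $q$, such that in every model of rate $q$ and for every square-integrable $f$,*
$$\Big|V(f)-\sum_{j=1}^n c_j\gamma_j(f)\Big|\le\rho\,V(f).\tag{1}$$
*Consequently, $f$ is a bridge if and only if $\gamma_1(f)=\dots=\gamma_n(f)=0$, and $T^*(q)\le n+1$. Any $n$ with $e^{nG_q(0)}>2n+3$ can be used. If $q<\pi/2$, one can take $n=1$.*

*Proof.* Conditional independence gives $\gamma_j=\langle\phi,A^j\phi\rangle$ in $L^2(\mu)$ for $j\ge1$. The operator $B$ is a contraction on $L^2(\mu)$. Von Neumann's inequality therefore gives $\|\psi(B)\|\le\max_{|z|\le1}|\psi(z)|$ for every entire $\psi$. For a real polynomial $p(w)=1+\sum_{j=1}^np_jw^j$, this yields
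$$\Big|V(f)+\sum_{j=1}^n p_je^{qj}\gamma_j(f)\Big|=|\langle\phi,p(e^{qB})\phi\rangle|\le V(f)\max_{K_q}|p|.\tag{2}$$
For (1), it suffices to find such a $p$ with $\max_{K_q}|p|<1$. If $q<\pi/2$, then $K_q$ lies in the open right half-plane, and $p(w)=1-\varepsilon w$ works for small $\varepsilon>0$.

In general, let $\Psi$ map $\{|\zeta|>1\}$ conformally onto the complement of $K_q$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. The Faber polynomial $F_n$ has degree $n$, is real by symmetry, and satisfies
$$F_n(\Psi(\zeta))=\zeta^n+\sum_{m\ge1}\beta_m\zeta^{-m},\qquad \sum_m m|\beta_m|^2\le n.$$
The last bound is a case of Grunsky's inequality (Duren, 1983, Chapter 4).

For $|\zeta|\ge e^{1/n}$, Cauchy–Schwarz bounds the series by $\{n/(e^{2/n}-1)\}^{1/2}\le n$. The maximum principle inside the image of $|\zeta|=e^{1/n}$ gives $|F_n|\le n+3$ on $K_q$. Since $|\Psi^{-1}(0)|=e^{G_q(0)}$, the condition on $n$ gives $|F_n(0)|\ge e^{nG_q(0)}-n>n+3$. Take $p=F_n/F_n(0)$.

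A bridge has all $\gamma_j=0$, and (1) gives the converse. So if two models agree on $n+1$ pre-intervention periods, a bridge $h$ of one is a bridge of the other. If they also agree on the law of $x^1$, both have the same $\theta=\mathbb E\,h(x^1)$. ∎

### 3.2 Sensitivity analysis and bias when no bridge exists

Inequality (1) does not assume that a bridge exists. We may therefore include causes without proxies in $u^t$, provided the combined process has rate below $\pi$. Define the bias of $f$, after matching its pre-intervention mean, by
$$\mathrm{Bias}(f)=|\theta-\mathbb E f(x^1)-\mathbb E R^0|.$$

**Theorem 2.** *In a model of rate $q<\pi$ with $\chi^2(\nu\|\mu)\le\Gamma$, every square-integrable $f$ satisfies*
$$\mathrm{Bias}(f)^2\le\Gamma\{V(f)-(\mathbb ER^0)^2\}\le\frac{\Gamma}{1-\rho}\sum_{j=1}^nc_j\gamma_j(f).$$
*Moreover, $V(f)$ is determined by $q$ and the sequence $(\gamma_j(f))_{j\ge1}$.*

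*Proof.* The bias equals $|\int(\phi-\mathbb ER^0)(d\nu/d\mu-1)\,d\mu|$. Apply Cauchy–Schwarz and then (1). For the last claim, apply (2) to the powers $p^m$ and let $m\to\infty$. ∎

The analyst must still judge the rate and the size of the latent shift. No judgement is needed about how strongly the missing causes affect the target.

### 3.3 Failure of identifiability at rate π

For a power series $C(z)=\sum_{m\ge0}C_mz^m$, write $\|C\|=\sum_m|C_m|$. The series of finite norm form a Banach algebra, and $\|(1-az)^{-1}\|=(1-|a|)^{-1}$ for $|a|<1$.

Call a real series $C$ with $C_0=1$ *admissible* if $k=1-1/C$ satisfies
$$\|k\|\le1,\qquad |k_1|<1,\qquad \sum_m m|k_m|<\infty.$$
The next lemma turns such a series into models that agree on their entire observed law.

**Lemma 3.** *Let $1\le T\le\infty$, and suppose an admissible $C$ satisfies*
$$\sum_{m\ge0}C_m\frac{(qj)^m}{m!}=0\qquad\text{for all integers }1\le j<T.\tag{3}$$
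*For every $\delta\in(0,1)$ there are models of rate $q$, one with each estimand $\theta\in(\delta,1)$, that give the same law to all observations at times $t>-T$. Each has a countable latent state space, a target in $\{0,1\}$ and one three-valued donor. Each is complete in the sense of ZVG and has a unique, bounded bridge. The density $d\nu/d\mu$ is bounded above and away from zero.*

*Proof.* **The latent chain.** Define a random length $\tau$ and sign $\xi$ as follows. With probability $|k_m|$, set $(\tau,\xi)=(m,\operatorname{sign}k_m)$. With the remaining probability, set $\tau=2$ and let $\xi$ be a fair sign. Then
$$\mathbb E(\xi\mathbf 1_{\tau=m})=k_m,\qquad \mathbb E\tau<\infty,\qquad P(\tau>1)>0.$$

A state is a pair $(a,\sigma)$, with a countdown $a\ge0$ satisfying $P(\tau>a)>0$ and a sign $\sigma$. For $a\ge1$, the kernel $B$ sends $(a,\sigma)$ to $(a-1,\sigma)$. It sends $(0,\sigma)$ to $(\tau-1,\sigma\xi)$, using a fresh copy of $(\tau,\xi)$. The law $\mu(a,\sigma)=P(\tau>a)/(2\mathbb E\tau)$ is invariant.

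Put $s(a,\sigma)=\sigma\mathbf 1_{a=0}$. Conditioning on the first return of the countdown to zero shows that $\sigma B^ms(0,\sigma)$ obeys the recursion $C_m=\sum_{l=1}^mk_lC_{m-l}$, with initial value one. Hence $B^ms(0,\sigma)=\sigma C_m$. By (3),
$$A^js(0,\sigma)=0\qquad(1\le j<T).\tag{4}$$

**Vanishing moments.** We claim that
$$\mathbb E\prod_{i=1}^r s(u^{t_i})^{d_i}=0\tag{5}$$
whenever $-T<t_1<\dots<t_r\le0$ and the exponents $d_i\in\{1,2\}$ are not all equal to 2.

Let $i$ be the last index with $d_i=1$. The product vanishes unless the countdown at $t_i$ is zero. The later factors depend only on the countdown, whose evolution does not involve the sign. Conditioning on the path up to $t_i$ therefore replaces them by a constant.

If $i=1$, the claim follows from $\int s\,d\mu=0$. Otherwise, condition on the path up to $t_{i-1}$. The factor at that time vanishes unless the countdown is zero, and in that case (4) applies. This proves (5).

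**The outcomes.** Fix $\theta\in(\delta,1)$ and write $s=s(u)$. Set $y=s^2$, and let $x\in\{1,2,3\}$ have
$$P(x=1\mid u)=\frac13+\frac{\delta s^2-\theta s}{12},\qquad P(x=2\mid u)=\frac13+\frac s{12}.$$
All three probabilities are positive. A bridge is
$$h_\theta(x)=\frac{12}{\delta}\Big\{\mathbf 1_{x=1}-\frac13+\theta\Big(\mathbf 1_{x=2}-\frac13\Big)\Big\}.$$
For any $f$, writing $\bar f$ for the average of its three values,
$$\mathbb E(f(x)\mid u)=\bar f+\tfrac1{12}(\delta s^2-\theta s)\{f(1)-f(3)\}+\tfrac1{12}s\{f(2)-f(3)\}.$$
This vanishes at all of $s=-1,0,1$ only if $f=0$. Completeness and uniqueness of the bridge follow whenever all three values of $s$ have positive probability, as they do under $\mu$.

Since $s^3=s$, each probability $P(x,y\mid u)$ is a linear combination of $1$, $s$ and $s^2$. Only the coefficient of $s$ depends on $\theta$. Expand the probability of any finite string of pre-intervention observations in the window. By (5), every term involving $\theta$ vanishes.

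**The post-intervention period.** Reweight $\mu$ by a function of $s$ to obtain a law $\nu$ with
$$\nu(s=\pm1)=\frac{\theta\pm\delta}2,\qquad \nu(s=0)=1-\theta.$$
Draw $u^1,u^2,\dots$ independently from $\nu$, independently of the past. This changes only the law of the latent noise: one fixed mechanism can either follow $A$ or reset the state, as its noise input dictates. Let the treated target be an independent fair coin.

After the intervention, $P(x=1)=1/3$ and $P(x=2)=1/3+\delta/12$, whatever the value of $\theta$. The whole observed law is therefore free of $\theta$, while $\mathbb E\,y^1=\int s^2d\nu=\theta$. ∎

**Theorem 4.** *For every $q\ge\pi$, the conclusion of Lemma 3 holds with $T=\infty$ and an irreducible pre-intervention chain. In particular, $T^*(q)=\infty$.*

*Proof.* It suffices to treat $q=\pi$. For $0<r<1$, put
$$H(w)=\Big(\frac{1+w}{1+rw}\Big)^2,\qquad C^*(z)=\frac12\int_{-1}^1\frac{H(e^{i\pi v})}{1-ivz}\,dv.\tag{6}$$
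The substitution $v\mapsto-v$ shows that $C^*$ has real coefficients. The function $H$ is analytic on a neighbourhood of the closed unit disc, and $H(0)=1$. Hence, for integers $j\ge0$,
$$\sum_mC^*_m\frac{(\pi j)^m}{m!}=\frac12\int_{-1}^1e^{i\pi jv}H(e^{i\pi v})\,dv=\mathbf 1_{j=0}.$$
This gives $C_0^*=1$ and (3) for all $j\ge1$.

By Lemma A in the appendix, we can fix $r$ so that $k=1-1/C^*$ has $\|k\|<1$. The double zero of $H$ at $-1$ gives $C_m^*=O(m^{-3})$. Therefore $k'=(C^*)'(1-k)^2$ has finite norm, and $C^*$ is admissible. Apply Lemma 3. The chain is irreducible because $\|k\|<1$ gives sign changes positive probability. ∎

In each of these models, ZVG's representation of the counterfactual through a unique, time-invariant bridge is correct. However, different models have different bridges, and the observed law cannot distinguish them. For $\delta<1/2$, even the sign of the effect $1/2-\theta$ is undetermined.

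The bound of Theorem 2 in terms of the $\gamma_j$ fails too. The function $h_{\theta_0}$ has all $\gamma_j=0$ in every model of the family, yet its bias is $|\theta-\theta_0|$.

### 3.4 Bounding the length of the pre-intervention period

**Theorem 5.** *We have $T^*(q)=2$ if and only if $q<\pi/2$. As $q\uparrow\pi$,*
$$\log T^*(q)\sim\frac{\pi^3}{\sqrt{\pi^2-q^2}}.$$

*Proof.* **Two periods.** The series $C=1/(1+z^2)$ is admissible, with $k=-z^2$, and the sum in (3) equals $\cos(qj)$. Lemma 3 with $T=1$ gives $T^*(q)\ge2$ for all $q$. With $T=2$ it gives $T^*(\pi/2)>2$, and hence $T^*(q)>2$ for all $q\ge\pi/2$. Theorem 1 covers $q<\pi/2$.

**Upper bound.** Put $b=\sqrt{\pi^2-q^2}$ and $g=G_q(0)$. Lemma B in the appendix gives $\log(1/g)\sim\pi^3/b$. For small $g$, Theorem 1 applies with $n=\lceil3g^{-1}\log(1/g)\rceil$, and $\log n\sim\pi^3/b$.

**Lower bound.** Keep $H$ and $C^*$ fixed as in Theorem 4. Set
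$$\varepsilon=\pi-q,\qquad \alpha=\varepsilon^{2/5},\qquad q'=q-\varepsilon^{11/10},\qquad n=\lfloor1/G_{q'}(-e^{-\alpha})\rfloor.$$
We have $\sqrt{\pi^2-q'^2}\sim b$ and $\alpha/b\to\infty$. Lemma B therefore gives $\log n\sim\pi^3/b$. We construct an admissible series satisfying (3) for $1\le j\le n$.

Let $\omega$ be the complex measure $H(e^\lambda)\,dy/(2\pi)$ on the segment $\lambda=-\alpha+iy$, $|y|\le\pi$. The mean value property gives $\int F(e^\lambda)\,d\omega=F(0)$ for every polynomial $F$. On this segment,
$$|H(e^\lambda)|=O\big((\alpha+\pi-|y|)^2\big).\tag{7}$$
Write $\omega=\omega_1+\omega_2$, where $\omega_1$ is the restriction to $|y|\le\pi-\alpha$. By (7), $\omega_2$ has total variation $O(\alpha^3)$.

The Bernstein–Walsh inequality states that $|F(w)|\le e^{nG_{q'}(w)}\max_{K_{q'}}|F|$ when $\deg F\le n$ (Ransford, 1995, Theorem 5.5.7). By Lemma B(i), $nG_{q'}\le1$ on the circle $|w|=e^{-\alpha}$. Thus
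$$\Big|\int F(e^\lambda)\,d\omega_2\Big|\le O(\alpha^3)\max_{|\lambda|\le q'}|F(e^\lambda)|\qquad(\deg F\le n).$$
The Hahn–Banach and Riesz theorems give a complex measure $\omega_3$ on $\{|\lambda|\le q'\}$ that has total variation $O(\alpha^3)$ and agrees with $\omega_2$ on these functions. Define
$$C_m=\operatorname{Re}\int(\lambda/q)^m\,d(\omega_1+\omega_3).$$
Taking $F(w)=w^j$ shows that $C_0=1$ and that (3) holds for $1\le j\le n$.

We next show that $\|C-C^*\|\to0$. The contribution of $\omega_3$ has norm
$$O\big(\alpha^3/(q-q')\big)=O(\varepsilon^{1/10}).$$
On the support of $\omega_1$, we have $q-|\lambda|\ge(\pi-|y|)/2$ for small $\varepsilon$. For $|y|\le1$ this follows from $|\lambda|\le|y|+\alpha$. For $|y|\ge1$ it follows from $|\lambda|\le|y|+\alpha^2/2$ and $\varepsilon+\alpha^2=o(\alpha)$.

Together with (7), this shows that the integrand
$$\mathbf 1_{|y|\le\pi-\alpha}\,\frac{H(e^\lambda)}{1-\lambda z/q}$$
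is uniformly bounded in norm. For each $|y|<\pi$ it converges in norm to $H(e^{iy})/(1-iyz/\pi)$. By dominated convergence, the contribution of $\omega_1$ tends to $C^*$. Taking real parts of coefficients preserves this, since $C^*$ is real.

Inversion is continuous on the open set of invertible elements of a Banach algebra. So $k=1-1/C$ has $\|k\|<1$ for small $\varepsilon$. The coefficients of $C$ decay geometrically, so $k'=C'(1-k)^2$ has finite norm. Thus $C$ is admissible, and Lemma 3 gives $T^*(q)>n+1$. ∎

## 4 Examples

We give one closed-form example on each side of the threshold.

**A valid bound from one lag.** Let $q<\pi/2$. Then $\operatorname{Re}w\ge e^{-q}\cos q$ on $K_q$. Putting $p(w)=1-\varepsilon w$ in (2) and letting $\varepsilon\downarrow0$ gives $\gamma_1(f)\ge e^{-2q}\cos(q)\,V(f)$. By Theorem 2,
$$\mathrm{Bias}(f)\le e^{q}\sqrt{\Gamma\,\gamma_1(f)/\cos q}.$$

**Persistence that no lag reveals.** Let $q>\pi$ and $r=\pi/q$, and take $C(z)=\arctan(rz)/(rz)$. Then
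$$k(z)=-\frac{r^2z^2}3+\frac{4r^4z^4}{45}-\cdots,\qquad \|k\|=1-\frac r{\operatorname{artanh}r}<1,$$
by the first step of the proof of Lemma A. In continuous time, the chain of Lemma 3 satisfies
$$\mathbb E\{s(u^{t_0+t})\mid u^{t_0}=(0,+1)\}=e^{-qt}\,\frac{\sin\pi t}{\pi t}.$$
The signal is correlated with its past at every non-integer lag, and at none of the lags that are observed.

## 5 Conclusion

For stationary Markov jump latents and shifts of finite $\chi^2$-divergence, invariance and the existence of a bridge guarantee identification exactly when the bound on the jump rate is below $\pi$. ZVG's completeness condition is unnecessary below this threshold and insufficient from the threshold onwards.

The threshold is a worst-case statement, and further structure removes it. Within each of the following classes, bridges are identified at any rate.

- If $B$ is reversible, then $\gamma_1\ge e^{-2q}V$.
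- If there are at most $d$ latent states, the Cayley–Hamilton theorem shows that $\gamma_1=\dots=\gamma_d=0$ forces $V=0$.
- Suppose completeness holds in the opposite direction, so that $\mathbb E(\psi(u)\mid x)=0$ implies $\psi=0$. Then $\mathbb E(R^0\mid x^{-1})=0$ forces $A\phi=0$, and hence $\phi=0$.

We have not treated estimation from a finite trajectory, or a non-stationary pre-intervention period.

## Appendix A. The series at the critical rate

**Lemma A.** *For $r$ sufficiently close to 1, the series (6) satisfies $\|1-1/C^*\|<1$.*

*Proof.* Put $\eta=1-r$. Rotating $z$ preserves norms, so we may work with
$$D(z)=C^*(-iz)=\frac12\int_{-1}^1\frac{H(e^{i\pi v})}{1-vz}\,dv.$$
We compare it with
$$M(z)=\frac1{2r}\int_{-r}^r\frac{dv}{1-vz}=\frac{\operatorname{artanh}(rz)}{rz}=\sum_{m\ge0}\frac{(rz)^{2m}}{2m+1}.$$
Write $L=M(1)\sim\frac12\log(1/\eta)$, $J=1/M$ and $E=D-M$.

**The comparison series.** Kaluza's theorem states that if $a_0=1$ and $(a_m)$ is positive and log-convex, then $1-1/\sum_m a_mz^m$ has non-negative coefficients. Apply it to $a_m=r^{2m}/(2m+1)$. The series $1-J$ has non-negative coefficients, supported on even powers. Since $M$ has no zero in $|z|<1/r$, their sum is
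$$\|1-J\|=1-1/L.$$

We can therefore write $J=\mathbb E(1-z^\tau)$, where $\tau$ is a random variable that is even or infinite, and $z^\infty=0$. Let $N=\eta^{-1/2}$ and $\zeta=1-1/N$. Then $(1-\zeta^N)P(\tau>N)\le J(\zeta)$, and $M(\zeta)\sim L/2$. Hence
$$P(\tau>N)=O(1/L).\tag{8}$$

**The difference.** Write $x=1-|v|$. We have $E=\int_{-1}^1\Delta(v)(1-vz)^{-1}dv$, where
$$\Delta(v)=\tfrac12H(e^{i\pi v})-\tfrac1{2r}\mathbf 1_{|v|\le r}.$$
For $w=e^{i\pi v}$,
$$2x\le|1+w|\le\pi x,\qquad |1+rw|^2=\eta^2+r|1+w|^2,\qquad \frac{1+w}{1+rw}-1=\frac{\eta w}{1+rw}.$$
These give $|\Delta(v)|=O(\min\{x/\eta,\eta/x\})$. Consequently,
$$\int\frac{|\Delta|}{x}\,dv=O(1),\qquad \int|\Delta|\,dv=O(\eta L).\tag{9}$$

For even or infinite $a$, summing coefficients gives
$$\Big\|\frac{1-z^a}{1-vz}\Big\|\le\frac{2(1-|v|^a)}x.$$
For $j\in\{1,2\}$, write $J^j$ using $j$ independent copies of $\tau$. Apply the last bound to the smallest copy, and bound the norm of any other factor by 2. Since $1-|v|^a\le Nx$ for $a\le N$, we obtain
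$$\Big\|\frac{J^j}{1-vz}\Big\|\le2^j\Big\{N+\frac{P(\tau>N)^j}{x}\Big\}.$$
By (8) and (9),
$$\|J^jE\|=O(\sqrt\eta\,L)+O(L^{-j})=O(L^{-j}).$$

**Inversion.** For small $\eta$ we have $\|JE\|\le1/2$. Then $D=M(1+JE)$ is invertible, with $1/D=J-J^2E(1+JE)^{-1}$. Therefore
$$\|1-1/D\|\le1-\frac1L+O(L^{-2})<1.\qquad∎$$

## Appendix B. The Green function near the critical rate

**Lemma B.** *Let $q<\pi$ and $b=\sqrt{\pi^2-q^2}$.*

*(i) For every $w$, $G_q(w)\le G_q(-|w|)$.*

*(ii) If $q\uparrow\pi$ and $\alpha/b\to+\infty$, then $\log\{1/G_q(-e^{-\alpha})\}\sim\pi^3/b$. This includes $\alpha=\infty$, which corresponds to $G_q(0)$.*

*Proof.* (i) Each circle about the origin meets $K_q$ in a possibly empty arc centred on the positive axis. Let $S$ be the reflection in a line through the origin, other than the real axis. Let $\Pi$ be the side of that line containing the positive axis.

If $w\in\Pi\setminus K_q$, then $Sw\notin K_q$. So $G_q\circ S-G_q$ is bounded and harmonic on $\Pi\setminus K_q$, with non-negative boundary values. It is therefore non-negative. For $w\notin(-\infty,0]$, choose the line so that $Sw=-|w|$. The remaining cases are trivial.

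(ii) Let $\Omega$ be the complement of $K_q$ in the Riemann sphere. It is simply connected, and we give it the hyperbolic metric of curvature $-1$. If $d$ is the distance from $w$ to $\infty$, then $G_q(w)=\log\coth(d/2)$, which is asymptotic to $2e^{-d}$ as $d\to\infty$.

By reflection symmetry, the negative axis is a geodesic. Parametrise it as $w=-e^x$, and write its length element as $\ell(x)\,dx$. We must show that
$$b\int_{-\alpha}^\infty\ell(x)\,dx\to\pi^3.$$

The portions with $|x|\ge1$, including the endpoints $0$ and $\infty$, are compact subsets of the complement of $K_\pi$. That complement lies in $\Omega$ for every $q<\pi$. By monotonicity of the hyperbolic metric, these portions have total length $O(1)$.

For $|x|\le1$, use logarithmic coordinates. The axis becomes the midline of the channel between the discs of radius $q$ centred at $0$ and $2\pi i$. The channel has width
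$$W(x)=2\big(\pi-\sqrt{q^2-x^2}\big)=\frac{2(b^2+x^2)}{\pi+\sqrt{q^2-x^2}}.$$
Its walls have bounded slope here, so it contains a disc about $x+i\pi$ whose radius is a fixed multiple of $W(x)$. The Schwarz–Pick lemma gives
$$\ell(x)=O\big(1/(b^2+x^2)\big).$$

As $(b,x)\to(0,0)$, both the width and the slope of the walls tend to zero. Centre $\Omega$ at $-e^x$ and divide by $e^xW(x)$. The resulting domains converge, in the sense of Carathéodory, to the strip $|\operatorname{Im}w|<1/2$. They eventually omit $i$, so the map $w\mapsto1/(w-i)$ makes them planar.

By the kernel theorem (Duren, 1983, Chapter 3), their normalised Riemann maps converge locally uniformly. Their hyperbolic densities at the base point therefore converge too. The strip has density $\pi$ on its midline, so $W(x)\ell(x)\to\pi$.

It follows that $b^2\ell(bv)\to\pi^2/(1+v^2)$ for each fixed $v$, with a dominating function $O(1/(1+v^2))$ on $|v|\le1/b$. Dominated convergence gives
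$$b\int_{-\alpha}^\infty\ell(x)\,dx\longrightarrow\int_{-\infty}^\infty\frac{\pi^2}{1+v^2}\,dv=\pi^3.\qquad∎$$
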